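# Optimal Averaging Kernels and the Minimax Error for Near-Convex Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A near-convex function is a smooth strongly convex function plus a bounded corruption. Minin and Vakhitov showed that if the averaged gradient of the corruption is small, randomized smoothing reaches a neighbourhood of the minimum whose radius is at least proportional to the width of the kernel. Under their hypothesis for the Gaussian kernel, we determine the order of the smallest error that any method can guarantee. It can be smaller than the width of the kernel by an unbounded factor, and their algorithm attains it with a suitable kernel. For corruptions of arbitrary amplitude with no frequencies below $\omega$, the minimax error in high dimension $q$ is $(1+o(1))\frac{\kappa-1}{2\sqrt\kappa}\frac q\omega$, where $\kappa=e^{o(q)}$ is the condition number. The lower bounds hold even with unlimited measurements.**

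## I. Introduction

Gradient methods that average a cost function over random perturbations go back to Katkovnik [2]. Averaging can erase local minima. This helps in problems such as image registration, where ripples are laid over one wide basin.

Minin and Vakhitov [1] model such a cost on $\mathbb R^q$ as $f=f_0+v$. Here $f_0$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $v$ is bounded. They assume that the gradient of $v$, averaged at scale $b$, has norm at most $c$. Their main theorem (the first Theorem 2 of [1]) bounds the limiting root-mean-square error of a two-point algorithm. For the Gaussian kernel, the bound is at least of order $\kappa b\sqrt q$, with $\kappa=L/\mu$, however small $c$ is. They leave the best choice of kernel open.

The smoothing estimates of Nesterov and Spokoiny [3] reduce this term to order $b\sqrt{\kappa q}$, which still does not decrease with $c$. Vardhan and Stich [4] study perturbed stochastic gradient descent in a related model. The closest work on oscillating corruptions is by Tran, Du and Zhang [5]. Using directional Gaussian smoothing, they obtain a neighbourhood on the scale of the wavelength and point out that this scale is a natural limit. Their estimates involve the size of the corruption and assume oscillation along each search axis.

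Another line of work assumes only a bound on $|v|$ [6]–[8]. The tolerable amplitude is known there up to logarithmic factors, including a range of smooth strongly convex problems [8]. These guarantees deteriorate as the amplitude grows, even if averaging removes $v$ entirely.

We show that under the Gaussian hypothesis of [1], the minimax error has order

$$\frac c\mu+\frac{\kappa-1}{\sqrt\kappa}\cdot\frac{bq}{\sqrt{q+2\Lambda}},\qquad \Lambda=\ln\Big(1+\frac{(L-\mu)b}{2c}\Big).\tag{1}$$

The constants depend only on an upper bound for $\kappa^{1/q}$. In particular,

- a change of kernel improves the term $b\sqrt{\kappa q}$ by a factor of order $\sqrt{1+2\Lambda/q}$, with no new assumption on $v$;
- no method improves on (1), even if it is given the whole function $f$;
- in high dimension, we also obtain the leading constant, unless $\Lambda$ is comparable to $q$.

The main result is Theorem 3. Several of the tools are classical. Squares of band-limited functions serve as kernels in approximation theory [9], and logarithmic rates are familiar from Gaussian deconvolution [10]. Concentration of band-limited functions in $L^1$ was studied by Donoho and Logan [11]. We also use Ilmanen's insertion lemma [12].

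## II. Problem Setting

Let $q\ge2$ and $0<\mu<L$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions on $\mathbb R^q$ with $L$-Lipschitz gradient. We measure $f=f_0+v$, where $f_0\in\mathcal F$ and $v$ is bounded and continuous. The goal is to estimate $\theta_0=\arg\min f_0$. Put

$$m=\frac{L+\mu}2,\qquad D=\frac{L-\mu}2.$$

Recall that $\psi$ has an $M$-Lipschitz gradient if and only if both functions $\frac M2\|x\|^2\pm\psi$ are convex. Thus $f_0\in\mathcal F$ if and only if $f_0-\frac m2\|x\|^2$ has a $D$-Lipschitz gradient. In particular,

$$\|\nabla f_0(x)-m(x-\theta_0)\|\le D\|x-\theta_0\|.\tag{2}$$

For $r,c\ge0$, let $\rho(r,c)$ be the unique nonnegative root of

$$m\rho=D\sqrt{\rho^2+r^2}+c.\tag{3}$$

Explicitly,

$$\rho(r,c)=\frac{mc+D\sqrt{c^2+L\mu r^2}}{L\mu},\qquad \rho(r,0)=\frac{\kappa-1}{2\sqrt\kappa}\,r.$$

This function increases in both arguments and is homogeneous of degree one. It also satisfies

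$$\max\{\rho(r,0),\,c/\mu\}\le\rho(r,c)\le\rho(r,0)+c/\mu.\tag{4}$$

### A. Averaging Kernel

We absorb the scale into the kernel.

**Definition.** An averaging kernel is an even $C^1$ probability density $h$, together with a decomposition $\nabla h(u)=d(u)p(u)$ in which $p$ is a probability density. We require the following quantities to be finite:

$$r_h^2=\int\|u\|^2h(u)\,du,\qquad I_j=\int\|u\|^j\|d(u)\|^2p(u)\,du,\quad j=0,2,4.$$

We use two families, both with $p=h$. In the table, $J_\nu$ is the Bessel function, $a=1+\sqrt q$, $\nu=q/2+a$ and $s=\omega\|u\|/2$.

| kernel | density, up to a constant | $d(u)$ |
|---|---|---|
| Gaussian $\gamma_b$ | $e^{-\lVert u\rVert^2/(2b^2)}$ | $-u/b^2$ |
| Bessel $h_\omega$ | $J_\nu(s)^2/s^{2\nu}$ | $-\omega\,\dfrac{J_{\nu+1}(s)}{J_\nu(s)}\,\dfrac u{\lVert u\rVert}$ |

For the Gaussian kernel, $r_h=b\sqrt q$ and $I_j=O(q^2r_h^{j-2})$. Constants in $O(\cdot)$ are absolute.

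Let $\mathcal B_\omega$ be the space of real continuous integrable functions $K$ whose Fourier transform $\hat K(\xi)=\int K(u)e^{-i\langle\xi,u\rangle}du$ vanishes for $\|\xi\|\ge\omega$. We will use the following fact [16, Ch. IV].

**(F)** For $\lambda>0$, the inverse Fourier transform of $(1-\|\xi\|^2)_+^\lambda$ is a positive multiple of $J_{q/2+\lambda}(\|u\|)/\|u\|^{q/2+\lambda}$.

### B. "Corruption" Properties

Put $c_h(v)=\sup_x\|(\nabla h*v)(x)\|$. We consider two classes of bounded continuous functions:

$$\mathcal G(b,c)=\{v:\ c_{\gamma_b}(v)\le c\},\qquad \mathcal H(\omega)=\{v:\ K*v=0\ \text{ for all }K\in\mathcal B_\omega\}.$$

The first is the hypothesis of [1] for the Gaussian kernel at the scale $b$ used by the algorithm, with $c=C_1(b)/b$. The second contains every trigonometric sum whose frequencies have norm at least $\omega$. Neither class has a common bound on the amplitude.

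The minimax error for a class $V$ is

$$\mathcal E(V)=\inf_{\hat\theta}\ \sup_{f_0\in\mathcal F,\ v\in V}\big(E\|\hat\theta(f_0+v)-\theta_0\|^2\big)^{1/2}.$$

The infimum is over all randomized rules that receive the entire function $f_0+v$. We compare it with

$$\mathcal S(V)=\inf_h\ \sup_{v\in V}\rho(r_h,c_h(v)),$$

where $h$ ranges over the Gaussian and Bessel kernels. Theorem 1 shows that randomized smoothing comes arbitrarily close to the accuracy $\mathcal S(V)$.

## III. Algorithm

We keep the two-point iteration of [1]. At each step, draw independent $u_1,\dots,u_N$ from $p$ and set

$$\eta_j(x)=\tfrac12d(u_j)\big(f(x-u_j)-f(x+u_j)\big),\qquad \hat\theta_{n+1}=\hat\theta_n-\frac\alpha N\sum_{j=1}^N\eta_j(\hat\theta_n).\tag{5}$$

### A. Properties of the algorithm

In this subsection $r=r_h$, $c\ge c_h(v)$, $\rho=\rho(r,c)$ and $\delta=\sup|v|$. Put $\chi=1/(q-1)$ if $h$ and $p$ are radial, and $\chi=1$ otherwise.

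**Lemma 1.** The mean $\bar\eta=E\eta_1$ equals $\nabla(h*f)$. With $e=x-\theta_0$,

$$\|\bar\eta(x)-me\|\le D\sqrt{\|e\|^2+r^2}+c,\tag{6}$$

$$E\|\eta_1(x)\|^2\le A_1(\|e\|-\rho)_+^2+A_0,$$

where $A_1=6\chi L^2I_2$ and $A_0=6\chi(L^2\rho^2I_2+D^2I_4)+2\delta^2I_0$.

**Proof.** By Cauchy–Schwarz, $\int(1+\|u\|^2)\|\nabla h\|<\infty$. Since $\nabla h$ is odd, integration by parts gives

$$\bar\eta=\nabla h*f=h*\nabla f_0+\nabla h*v.$$

The kernel has mean zero. By (2), the first term differs from $me$ by at most $D\int h(u)\|e-u\|\,du\le D\sqrt{\|e\|^2+r^2}$. This proves (6).

The function $\Delta(u)=\frac12(f_0(x+u)-f_0(x-u))$ is odd, and (2) gives $\|\nabla\Delta(u)\|\le L\|e\|+D\|u\|$. Hence its mean square on the sphere of radius $s$ is at most $s^2(L\|e\|+Ds)^2$, a bound that even holds pointwise. The Poincaré inequality on the sphere improves the mean-square bound by the factor $1/(q-1)$; compare [14]. Therefore

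$$E\|\eta_1\|^2\le2\chi\,E\big[\|d(u)\|^2\|u\|^2(L\|e\|+D\|u\|)^2\big]+2\delta^2I_0.$$

Substitute $\|e\|\le(\|e\|-\rho)_+ +\rho$, and bound the square of the three-term sum by three times the sum of squares. ∎

The function $h*f$ is coercive, so it has a stationary point. By (3) and (6), every such point lies within $\rho$ of $\theta_0$. Consequently $\mathcal E(V)\le\mathcal S(V)$.

**Theorem 1.** If $0<\alpha\le1/m$ and $N\ge2\alpha A_1/\mu$, then

$$\big(E\|\hat\theta_n-\theta_0\|^2\big)^{1/2}\le\rho+\Big(1-\frac{\alpha\mu}2\Big)^{n/2}\|\hat\theta_0-\theta_0\|+\sqrt{\frac{2\alpha A_0}{\mu N}}.$$

**Note.** Both of our kernels have $I_j=O(q^2r^{j-2})$ (see Lemma 2), and $Dr\le L\rho$ by (3). With $\alpha=1/m$ and $0<\varepsilon\le1$, they reach error $(1+\varepsilon)\rho$ after

$$O\left(\frac1{\varepsilon^2}\Big(q\kappa^2+\frac{q^2\delta^2}{\mu^2r^2\rho^2}\Big)\ln\Big(2+\frac{\|\hat\theta_0-\theta_0\|}{\varepsilon\rho}\Big)\right)$$

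measurements. The amplitude affects this cost but not the attainable accuracy.

**Proof.** Translate so that $\theta_0=0$. Let $\sigma(x)=(\|x\|-\rho)_+$ be the distance to the ball of radius $\rho$. By (6),

$$\|x-\alpha\bar\eta(x)\|\le T(\|x\|),\qquad T(s)=(1-\alpha m)s+\alpha D\sqrt{s^2+r^2}+\alpha c.$$

We have $T(\rho)=\rho$ and $0\le T'\le1-\alpha\mu$ on $[0,\infty)$. Hence $\sigma(x-\alpha\bar\eta(x))\le(1-\alpha\mu)\sigma(x)$.

Condition on $\hat\theta_n=x$. Bound $\sigma(\hat\theta_{n+1})$ by the distance from $\hat\theta_{n+1}$ to the point of the ball nearest to $x-\alpha\bar\eta(x)$. The sampling error has mean zero, so

$$E\,\sigma^2(\hat\theta_{n+1})\le(1-\alpha\mu)^2\sigma^2(x)+\frac{\alpha^2}N\big(A_1\sigma^2(x)+A_0\big)\le\Big(1-\frac{\alpha\mu}2\Big)\sigma^2(x)+\frac{\alpha^2A_0}N.$$

Iterate this inequality and use $\|x\|\le\rho+\sigma(x)$. ∎

### B. Choice of the kernel

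The next lemma transfers the Gaussian hypothesis to a kernel that can be much narrower.

**Lemma 2.** The kernel $h=h_\omega$ belongs to $\mathcal B_\omega$. It has $r_h=R_q/\omega$ and $I_j=O(q^2r_h^{j-2})$, where

$$R_q=\Big(\frac{2a}{2a-1}\,q(q+4a)\Big)^{1/2}=q+O(\sqrt q).$$

If $v\in\mathcal H(\omega)$, then $c_h(v)=0$. If $v\in\mathcal G(b,c)$, then $c_h(v)\le c\,e^{b^2\omega^2/2}$.

**Proof.** By (F), $h=\phi^2$, where $\phi$ is real, $\|\phi\|_2=1$, and $\hat\phi$ is supported in $\|\xi\|\le\omega/2$. So $h\in\mathcal B_\omega$, which also gives the claim for $\mathcal H(\omega)$.

The Weber–Schafheitlin formula [15, §13.41] states that, for $-\frac12<\lambda<\nu$,

$$W(\nu,\lambda):=\int_0^\infty J_\nu(s)^2s^{-2\lambda-1}ds=\frac{\Gamma(\lambda+\frac12)\,\Gamma(\nu-\lambda)}{2\sqrt\pi\,\Gamma(\lambda+1)\,\Gamma(\nu+\lambda+1)}.$$

In polar coordinates,

$$r_h^2=\frac4{\omega^2}\frac{W(\nu,a-1)}{W(\nu,a)},\qquad I_{2j}=\omega^2\Big(\frac2\omega\Big)^{2j}\frac{W(\nu+1,a-j)}{W(\nu,a)}.$$

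The moment claims follow from $a>2$, $\nu=O(q)$, $W(\nu+1,a)\le W(\nu,a)$ and

$$\frac{W(\nu,\lambda-1)}{W(\nu,\lambda)}=\frac{2\lambda}{2\lambda-1}(\nu^2-\lambda^2).$$

Finally, $h$ extends to an entire function. Let $Z$ be a standard Gaussian vector in $\mathbb R^q$, and put $G(u)=E\,h(u+ibZ)$. Plancherel's theorem gives

$$\|G\|_1\le E\|\phi(\cdot+ibZ)\|_2^2=(2\pi)^{-q}\int|\hat\phi(\xi)|^2\,Ee^{-2b\langle\xi,Z\rangle}\,d\xi\le e^{b^2\omega^2/2}.$$

Also $\hat G(\xi)=\hat h(\xi)\,Ee^{-b\langle\xi,Z\rangle}=\hat h(\xi)e^{b^2\|\xi\|^2/2}$, so $h=G*\gamma_b$. Thus $\nabla h*v=G*(\nabla\gamma_b*v)$, and the last claim follows. ∎

### C. A lower bound for all methods

We construct one function with several admissible decompositions whose minima are far apart. We first build functions that agree outside a cylinder. We then remove the low frequencies from their differences.

Call a real-valued function $U$ semiconcave if $U-\frac12\|x\|^2$ is concave. Minima of semiconcave functions are semiconcave. The next lemma is Ilmanen's [12]. We recall a proof by convex envelopes, as in [13].

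**Lemma 3.** If $U^-\le U^+$ and both $U^+$ and $-U^-$ are semiconcave, then some $\psi$ with 1-Lipschitz gradient satisfies $U^-\le\psi\le U^+$.

**Proof.** Put $Y=U^++\frac12\|x\|^2$. Its convex envelope is $\breve Y(x)=\inf\sum\lambda_jY(x_j)$, taken over convex combinations $x=\sum\lambda_jx_j$. We have $U^-+\frac12\|x\|^2\le\breve Y\le Y$.

The inequality $Y(x+s)+Y(x-s)\le2Y(x)+2\|s\|^2$ passes to $\breve Y$ by shifting all $x_j$ by $\pm s$. So $\breve Y$ is convex and $\breve Y-\|x\|^2$ is concave. Take $\psi=\breve Y-\frac12\|x\|^2$. ∎

Fix $1\le k<q$, put $l=q-k$, and write $x=(t,y)\in\mathbb R^k\times\mathbb R^l$. Let $e_0,\dots,e_k\in\mathbb R^k$ be the unit vertices of a regular simplex. Then $\sum e_i=0$, and $\|e_i-e_j\|^2=2(k+1)/k$ for $i\ne j$. We identify $e_i$ with $(e_i,0)$.

**Lemma 4.** Let $r>0$, $\rho\ge0$ and $g=\big(\rho^2+\frac k{k+1}r^2\big)^{1/2}$. There are functions $\Psi(t)$ and $\psi_0(x),\dots,\psi_k(x)$ with 1-Lipschitz gradients such that

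$$|\psi_i(t,y)-\Psi(t)|\le\tfrac12(r-\|y\|)_+^2,\qquad \nabla\psi_i(\rho e_i)=-ge_i.$$

**Proof.** Put $\ell_i(t)=-g\langle e_i,t\rangle$ and $Q_i(t)=\frac12\|t-\rho e_i\|^2$. For $i\ne j$, write $t=\frac\rho2(e_i+e_j)+s$. Then

$$\begin{aligned}\ell_i+Q_i-(\ell_j-Q_j)&=\|s\|^2-g\langle e_i-e_j,s\rangle+\tfrac14\rho^2\|e_i-e_j\|^2\\&\ge-\tfrac14(g^2-\rho^2)\|e_i-e_j\|^2=-\tfrac12r^2.\end{aligned}$$

Apply Lemma 3 to $\max_j(\ell_j-Q_j)-r^2/4$ and $\min_i(\ell_i+Q_i)+r^2/4$. It gives $\Psi$ with

$$|\Psi-\ell_i|\le Q_i+r^2/4\quad\text{for all }i.\tag{7}$$

The function $\pi(y)=\frac12(r-\|y\|)_+^2=\min_{\|y'\|\ge r}\frac12\|y-y'\|^2$ is semiconcave. For fixed $i$, set

$$U^+=\min\{\ell_i+Q_i+\tfrac12\|y\|^2,\ \Psi+\pi\},\qquad U^-=\max\{\ell_i-Q_i-\tfrac12\|y\|^2,\ \Psi-\pi\}.$$

Since $\Psi$ and $\pi$ depend on separate variables, $U^+$ and $-U^-$ are semiconcave. We have $U^-\le U^+$ by (7) and the inequality $\frac12\|y\|^2+\pi(y)\ge r^2/4$.

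Lemma 3 now gives $\psi_i$ with $|\psi_i-\Psi|\le\pi$ and $|\psi_i-\ell_i|\le\frac12\|x-\rho e_i\|^2$. The second inequality fixes the gradient at $\rho e_i$. ∎

For $0<\tau<1$, define the function that appears in Kapteyn's inequality for Bessel functions:

$$\beta(\tau)=\frac{\tau\,e^{\sqrt{1-\tau^2}}}{1+\sqrt{1-\tau^2}}.$$

We have $\beta(\tau)\le2\tau$. Also $\beta(\tau)<1$, because $\ln\beta=s-\operatorname{artanh}s$ with $s=\sqrt{1-\tau^2}$.

**Lemma 5.** Let $r=\tau l/\omega$ and $\epsilon=4q^4\beta(\tau)^l$. Let $w$ be continuous, with $|w|\le r^2/2$ and $w(t,y)=0$ for $\|y\|\ge r$. Then there is a smooth bounded $z$ such that, everywhere,

$$w-z\in\mathcal H(\omega),\qquad \|\nabla z\|\le\epsilon r/2,\qquad \|\nabla^2z\|\le\epsilon.$$

**Proof.** Write $\beta=\beta(\tau)$. We first show that every $K\in\mathcal B_\omega$ satisfies

$$\int_{\|y\|\le r}|K(t,y)|\,dt\,dy\le\beta^l\|K\|_1.\tag{8}$$

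By Fourier inversion, $K$ extends to an entire function with $|K(x)|\le Ce^{\omega\|\operatorname{Im}x\|}$. Fix $t$ with $M=\int|K(t,y)|\,dy<\infty$, and put

$$H(\lambda)=(\lambda/\tau)^l\int_{\|y\|\le r}\operatorname{sign}K(t,y)\;K(t,\lambda y/\tau)\,dy,\qquad\lambda\in\mathbb C.$$

This function is entire, has exponential type at most $\omega r/\tau=l$, and vanishes to order at least $l$ at zero. A change of variables gives $|H|\le M$ on the real line. Hence $|H(\lambda)|\le Me^{l|\operatorname{Im}\lambda|}$, by the Phragmén–Lindelöf theorem [17, Ch. 6].

For $|\zeta|<1$, put

$$\lambda(\zeta)=\frac{2\zeta}{1+\zeta^2},\qquad s(\zeta)=\frac{1-\zeta^2}{1+\zeta^2}.$$

Both numbers $s\pm i\lambda=(1\pm i\zeta)/(1\mp i\zeta)$ have positive real part, so $\operatorname{Re}s\ge|\operatorname{Im}\lambda|$. Thus $H(\lambda(\zeta))e^{-ls(\zeta)}$ is analytic and bounded by $M$ in the unit disc. By the Schwarz lemma, it is bounded by $M|\zeta|^l$.

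At $\zeta=\tau/(1+\sqrt{1-\tau^2})$ we have $\lambda=\tau$ and $s=\sqrt{1-\tau^2}$. Therefore $H(\tau)\le M\beta^l$. Integrating over $t$ proves (8).

By (8), the functional $K\mapsto\int wK$ has norm at most $\beta^lr^2/2$ on $\mathcal B_\omega\subset L^1$. The Hahn–Banach theorem represents it by some $z_0$ with $\|z_0\|_\infty\le\beta^lr^2/2$. The space $\mathcal B_\omega$ is invariant under shifts and reflection, so $K*(w-z_0)=0$ for all $K\in\mathcal B_\omega$.

It remains to smooth $z_0$. Let $B_1,B_2$ be the centred balls of radii $q\omega$ and $(q+1)\omega$. Define $P$ by $\hat P=|B_1|^{-1}\mathbf 1_{B_1}*\mathbf 1_{B_2}$. Then $\hat P=1$ for $\|\xi\|\le\omega$, and $\hat P=0$ for $\|\xi\|\ge\Omega:=(2q+1)\omega$. By Cauchy–Schwarz and Plancherel,

$$\|P\|_1\le(|B_2|/|B_1|)^{1/2}=(1+1/q)^{q/2}<2.$$

Take $z=P*z_0$. Since $K*P=K$ on $\mathcal B_\omega$, we have $w-z\in\mathcal H(\omega)$. Also $\|z\|_\infty\le\beta^lr^2$.

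On every line, $z$ has exponential type at most $\Omega$. Bernstein's inequality [17, Ch. 11] therefore bounds its $j$-th directional derivatives by $\Omega^j\|z\|_\infty$. The claims follow from $\Omega r\le(2q+1)(q-1)\le2q^2$. ∎

**Theorem 2.** Let $r$ and $\epsilon$ be as in Lemma 5, with $3\kappa\epsilon<1$, and let $c\ge0$. There is a function with $k+1$ decompositions

$$f=F_i+v_i+\tilde v_i,\qquad F_i\in\mathcal F,\quad v_i\in\mathcal H(\omega),$$

where $v_i,\tilde v_i$ are bounded $C^1$ functions with $\|\nabla v_i\|\le2Dr$ and $\|\nabla\tilde v_i\|\le c$. Moreover, every random point $\hat\theta$ satisfies

$$\max_i\big(E\|\hat\theta-\arg\min F_i\|^2\big)^{1/2}\ge(1-3\kappa\epsilon)\,\rho\Big(r\sqrt{\tfrac k{k+1}},\,c\Big).$$

**Proof.** Apply Lemma 4 with $\rho=\rho(r\sqrt{k/(k+1)},c)$. By (3), $m\rho=Dg+c$. Apply Lemma 5 to $w_i=\psi_i-\Psi$ to obtain $z_i$. Put $D'=(1-2\epsilon)D$, choose $R>c/(\epsilon D)$, and define

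$$f=\tfrac m2\|x\|^2+D'\Psi(t),\qquad v_i=-D'(w_i-z_i),\qquad \tilde v_i=cR\sin\frac{\langle e_i,t\rangle-\rho}R.$$

The gradient of $w_i$ is 2-Lipschitz and $|w_i|\le r^2/2$. A central difference with step $r$ gives $\|\nabla w_i\|\le3r/2$. Hence $\|\nabla v_i\|\le2Dr$. The remaining summand is

$$F_i=\tfrac m2\|x\|^2+D'(\psi_i-z_i)-\tilde v_i.$$

The gradient of $F_i-\frac m2\|x\|^2$ has Lipschitz constant at most $D'(1+\epsilon)+\epsilon D\le D$. So $F_i\in\mathcal F$. Next,

$$\nabla F_i(\rho e_i)=(m\rho-D'g-c)e_i-D'\nabla z_i(\rho e_i)=2\epsilon Dg\,e_i-D'\nabla z_i(\rho e_i).$$

Since $r/2\le g$ and $Dg\le L\rho$, this vector has norm at most $3\epsilon L\rho$. Strong convexity gives $\|\arg\min F_i-\rho e_i\|\le3\kappa\epsilon\rho$.

Finally, $\sum e_i=0$ implies

$$\frac1{k+1}\sum_iE\|\hat\theta-\rho e_i\|^2=E\|\hat\theta\|^2+\rho^2\ge\rho^2.$$

Choose an index with $E\|\hat\theta-\rho e_i\|^2\ge\rho^2$ and apply the triangle inequality in $L^2$. ∎

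### D. The minimax error

One more estimate connects the two classes of corruptions.

**Lemma 6.** If $v\in\mathcal H(\omega)$ and $b\omega=\sqrt{q+4}+s$ with $s\ge0$, then

$$\|\gamma_b*v\|_\infty\le4q^2e^{-s^2/2}\|v\|_\infty.$$

**Proof.** Let $K_\lambda$ be the Bochner–Riesz kernel with $\hat K_\lambda(\xi)=(1-\|\xi\|^2/\lambda^2)_+^{q/2+1}$. We use the classical facts [15]

$$|J_{q+1}(t)|\le\min\{1,t^2\},\qquad\int_0^\infty J_{q+1}(t)\,t^{-2}dt=\frac1{q(q+2)}.$$

By (F), $K_\lambda$ is integrable, so $K_\lambda\in\mathcal B_\lambda$ and $\int K_\lambda=1$. In polar coordinates,

$$\|K_\lambda\|_1=\frac{\int_0^\infty|J_{q+1}(t)|\,t^{-2}dt}{\int_0^\infty J_{q+1}(t)\,t^{-2}dt}\le2q(q+2)\le4q^2.$$

Let $X$ be the norm of a standard Gaussian vector in $\mathbb R^{q+4}$. Then $X^2/2$ has the gamma distribution with shape $q/2+2$. With $t_0=b^2\|\xi\|^2/2$,

$$E\hat K_{X/b}(\xi)=\frac1{\Gamma(q/2+2)}\int_{t_0}^\infty(t-t_0)^{q/2+1}e^{-t}dt=e^{-t_0}.$$

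Thus $\gamma_b=EK_{X/b}$. The kernels with $X\le b\omega$ annihilate $v$. By Gaussian concentration, the event $X>\sqrt{q+4}+s$ has probability at most $e^{-s^2/2}$. ∎

**Theorem 3.** Let $b,c,\omega>0$ and $\Lambda=\ln(1+Db/c)$. Write $\mathcal G=\mathcal G(b,c)$ and $\mathcal H=\mathcal H(\omega)$.

(a) Let $q\ge2$ and $\kappa\le\kappa_0^q$. Up to positive factors depending only on $\kappa_0$,

$$\mathcal E(\mathcal G)\asymp\mathcal S(\mathcal G)\asymp\frac c\mu+\frac{\kappa-1}{\sqrt\kappa}\frac{bq}{\sqrt{q+2\Lambda}},\qquad \mathcal E(\mathcal H)\asymp\mathcal S(\mathcal H)\asymp\frac{\kappa-1}{\sqrt\kappa}\frac q\omega.$$

(b) Let $q\to\infty$ with $\ln\kappa=o(q)$, the other parameters varying arbitrarily. Then $\mathcal E(\mathcal H)$ and $\mathcal S(\mathcal H)$ both equal

$$(1+o(1))\,\frac{\kappa-1}{2\sqrt\kappa}\,\frac q\omega,$$

and

$$(1-o(1))\,\rho\Big(\frac{bq}{\sqrt q+\sqrt{2\Lambda}},\,c\Big)\le\mathcal E(\mathcal G)\le\mathcal S(\mathcal G)\le(1+o(1))\,\rho\Big(\frac{bq}{\max\{\sqrt q,\sqrt{2\Lambda}\}},\,c\Big).$$

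**Note.** The outer bounds in the last line are asymptotically equal if $\Lambda/q\to0$ or $\Lambda/q\to\infty$. They always agree within a factor $2+o(1)$. By (a), if $c\to0$ with everything else fixed, the minimax error has exact order $1/\sqrt{\ln(1/c)}$. The bound of [1] does not tend to zero in this limit.

**Proof.** We already know that $\mathcal E\le\mathcal S$. We use the monotonicity and homogeneity of $\rho$ throughout.

*Upper bounds.* Lemma 2 gives $\mathcal S(\mathcal H)\le\rho(R_q/\omega,0)$, which suffices for both parts.

For $\mathcal G$, put $S=q+2\Lambda$ and $\bar r=bq/\sqrt S$. By (4), the expression in (a) is within absolute factors of $\rho(\bar r,c)$. The kernel $\gamma_b$ gives

$$\mathcal S(\mathcal G)\le\rho(b\sqrt q,c).\tag{9}$$

Suppose now that $2\Lambda\ge q$ and $2\Lambda>\ln(\kappa S)$. Use the kernel $h_{\omega_1}$ with

$$b^2\omega_1^2=2\Lambda-\ln(\kappa S).$$

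Since $\Lambda\ge1$, we have $c=Db/(e^\Lambda-1)\le2Dbe^{-\Lambda}$. Lemma 2 then gives $c_h(v)\le2Db/\sqrt{\kappa S}$ for all $v\in\mathcal G$. By (4),

$$\mathcal S(\mathcal G)\le\rho(R_q/\omega_1,0)+\tfrac2q\,\rho(\bar r,0).\tag{10}$$

For (a), use (9) if $S\le3q(1+\ln\kappa_0)$. Otherwise $2\Lambda\ge q$ and

$$2\Lambda-\ln(\kappa S)\ge S-q(1+\ln\kappa_0)-S/e\ge S/4,$$

so (10) gives the claim.

For (b), use (9) if $2\Lambda<q$. Otherwise $\ln(\kappa S)=o(\Lambda)$, so $b\omega_1=(1-o(1))\sqrt{2\Lambda}$, and (10) gives the claim.

*Lower bounds.* For $\mathcal H$, apply Theorem 2 with $c=0$. For $\mathcal G$, apply it with $(1-1/q)c$ in place of $c$ and with the frequency $\omega_2$ given by

$$b\omega_2=\sqrt{q+4}+\sqrt{2\Lambda+2\ln(8q^4)}=\sqrt q+\sqrt{2\Lambda}+O(\sqrt{\ln q}).\tag{11}$$

We check that the resulting corruptions lie in $\mathcal G$. Each unit directional derivative of $v_i$ belongs to $\mathcal H(\omega_2)$ and is bounded by $2Dr\le2Db\sqrt q$. Lemma 6 yields

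$$c_{\gamma_b}(v_i)\le4q^2\cdot\frac{e^{-\Lambda}}{8q^4}\cdot2Db\sqrt q\le\frac cq.$$

Also $c_{\gamma_b}(\tilde v_i)\le(1-1/q)c$. Hence $v_i+\tilde v_i\in\mathcal G$.

In both cases, all $k+1$ problems present the same function $f$, so Theorem 2 bounds $\mathcal E$ from below. It remains to choose $k$ and $\tau$. Write $\omega'$ for $\omega$ or $\omega_2$, according to the class.

For (a), take $k=1$ and $\tau=1/(768\kappa_0^2)$. Since $q\le2l$ and $q\le2^l$,

$$3\kappa\epsilon\le12\,(32\kappa_0^2\tau)^l=12\cdot24^{-l}\le\tfrac12.$$

Moreover $r\sqrt{k/(k+1)}\ge\tau q/(3\omega')$, and $b\omega_2=O(\sqrt S)$ by (11). This proves (a).

For (b), take $k=\lfloor\sqrt q\rfloor$ and fix $\tau<1$. Then $\kappa\epsilon\to0$, because $\beta(\tau)<1$ and $\ln\kappa=o(q)$. Also $r\sqrt{k/(k+1)}=(\tau-o(1))\,q/\omega'$. By (11), the ratio of $\mathcal E$ to the claimed leading term has lower limit at least $\tau$. Let $\tau\to1$. ∎

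## IV. Example

The numbers below are evaluations of the bounds, not simulations. The Griewank experiment in [1] has $q=2$, $b=20$ and

$$v(x)=\cos(x^{(1)}-100)\cos(x^{(2)}-100)/\sqrt2.$$

Its frequencies have norm $\sqrt2$. Hence $v\in\mathcal H(\sqrt2)$ and $v\in\mathcal G(20,e^{-400})$. Add this corruption to an arbitrary $f_0\in\mathcal F$ with $\kappa=4$. Since $R_2<5.43$, we obtain the following guarantees.

| analysis | information about $v$ | guaranteed radius |
|---|---|---|
| [1], kernel $\gamma_{20}$ | $\mathcal G(20,e^{-400})$ | more than $100$ |
| Theorem 1, kernel $\gamma_{20}$ | $\mathcal G(20,e^{-400})$ | $21.3+e^{-400}/\mu$ |
| Theorem 1, kernel $h_{1.35}$ | $\mathcal G(20,e^{-400})$ | $3.02+e^{-35}/\mu$ |
| Theorem 1, kernel $h_{\sqrt2}$ | $\mathcal H(\sqrt2)$ | $2.88$ |

The last guarantee is unchanged if $v$ is rotated or multiplied by any constant.

## V. Conclusion

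Under the Gaussian hypothesis of [1], the best attainable error has order (1), and the two-point algorithm reaches it with a Gaussian or a Bessel kernel. For high-frequency corruptions, the Bessel kernel is asymptotically optimal among all methods, including the leading constant.

Three questions remain open. When $\Lambda$ is comparable to $q$, we determine the leading constant only within a factor of two. Our constants are not uniform as $\kappa^{1/q}\to\infty$. We also do not claim that the number of measurements is optimal.
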